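# Nonparametric estimation of smooth Cholesky subdiagonals with fewer subjects than time points

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that $n$ subjects are each measured $m$ times. Smoothing least-squares estimates along a subdiagonal of the Cholesky factor is known to give mean squared error of order $(nm)^{-2\beta/(2\beta+1)}$, where $\beta$ is the number of derivatives, but it requires $n>m$. We determine how many subjects are really needed. All subdiagonals and the innovation standard deviations are assumed uniformly smooth, and the eigenvalues of the covariance matrix are bounded away from zero and infinity. No banding, sparsity or decay is assumed. For normal data, a fixed lag, a time in the second half of the study and $n\le m^{2\beta}$, the above rate is attainable if and only if $n$ is at least of order $m^{(3\beta+1)/\{\beta(4\beta+1)\}}$, which is $m^{7/18}$ in the local linear case. Below this threshold the minimax risk is found up to an arbitrarily small power of $m$, and uniform consistency is possible if and only if $n\ge m^{1/(2\beta)-o(1)}$. Without the upper bound on the eigenvalues, the same rate can require at least of order $m/\log m$ subjects.

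*Some key words*: Cholesky decomposition; Covariance estimation; Cross-fitting; Local polynomial regression; Longitudinal study; Minimax rate; Moment matching.

## 1. INTRODUCTION

The modified Cholesky decomposition describes the covariance matrix $\Sigma$ of a zero-mean, time-ordered vector $Y=(y_1,\ldots,y_m)'$ through the regressions

$$
y_t=\sum_{k=1}^{t-1}\phi_{t,t-k}\,y_{t-k}+\varepsilon_t,\qquad T\Sigma T'=D. \tag{1}
$$

Here $T$ is unit lower triangular with entries $-\phi_{t,t-k}$ below the diagonal, and $D=\operatorname{diag}(\sigma_t^2)$ holds the innovation variances. Wu & Pourahmadi (2003) proposed the model

$$
\phi_{t,t-k}=f_k(t/m),\qquad \sigma_t=\sigma(t/m), \tag{2}
$$

in which the functions may depend on $m$ and have $\beta=p+1$ derivatives, for an integer $p\ge0$. They fitted each regression to $n$ subjects and smoothed the results along the $j$th subdiagonal by local polynomials of degree $p$. For $n=o(m^{2\beta})$, their Theorem 1 bounds the pointwise mean squared error by a multiple of

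$$
\rho=(nm)^{-2\beta/(2\beta+1)}.
$$

However, the least-squares step needs $n>m$, which is a serious restriction for a large matrix.

Later theory avoids this restriction by limiting the influence of distant lags. Bickel & Levina (2008) and Liu & Ren (2020) study bandable Cholesky factors. Moulines et al. (2005) obtain minimax rates for one time-varying autoregression of fixed order. Closest to the present problem, Ding & Zhou (2020) attain the optimal uniform rate for the subdiagonals from a single locally stationary series whose dependence decays sufficiently fast; see also Ding & Zhou (2023) and Ding et al. (2026). Dallakyan & Pourahmadi (2020) give a penalised likelihood method for smoothing subdiagonals when $n<m$. Dense problems with more variables than observations have been studied without time structure by Kong & Valiant (2017, 2018) and Lu (2026). None of these results determines what the smoothness in (2) achieves when the coefficients need not decay.

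We answer this question when the functions in (2) are uniformly smooth and $\Sigma$ is well conditioned. Let $\mathscr R$ be the minimax mean squared error for $\phi_{t,t-j}$ under normality, with $j$ fixed, $t\ge m/2$ and $n\le m^{2\beta}$. Put

$$
\delta=mn^{-2\beta},\qquad \alpha=\frac{3\beta+1}{\beta(4\beta+1)}\le\frac45,
$$

so that $\delta^2\le\rho$ exactly when $n\ge m^\alpha$. For every $\epsilon>0$ and all large $m$, we prove that

$$
c_\epsilon\{\rho+\min(1,m^{-\epsilon}\delta)^2\}\le\mathscr R\le C\{\rho+\min(1,\delta)^2\}. \tag{3}
$$

Two thresholds are found exactly: $\mathscr R=O(\rho)$ if and only if $m^\alpha=O(n)$, and $\mathscr R\to0$ if and only if $\liminf\log n/\log m\ge1/(2\beta)$. The upper bound in (3) holds for all $t>j$ and needs only a fourth-moment condition in place of normality.

Unlike Wu & Pourahmadi, we use a smoothness bound common to all subdiagonals, and we bound the largest eigenvalue of $\Sigma$. The latter assumption cannot be dropped: without it, the rate $\rho$ can require $n$ to be at least of order $m/\log m$.

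Several of our tools have precedents. The estimator combines partialling out (Robinson, 1988) with undersmoothing and double cross-fitting (Newey & Robins, 2018; McClean et al., 2024). Its first step is stochastic gradient descent on growing spaces (Zhang & Simon, 2022), scheduled as in multigrid methods. One lower bound adapts the localised mixtures of Robins et al. (2009) and Kennedy et al. (2024). The other uses moment matching (Lepski et al., 1999), which Aronow & Lopatto (2026) apply to regression with a rough unknown design. The particular difficulties here are that each subject enters all the regressions in (1), and that a least favourable prior must keep all $m-1$ subdiagonals smooth.

In § 2 the problem is reduced to estimating a small partial covariance matrix. Section 3 defines the estimator and § 4 bounds its error. The threshold $m^\alpha$ is shown to be necessary in § 5, and § 6 completes the proof of (3).

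## 2. REGRESSION ON THE REMOTE PAST

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle X,Z\rangle=\operatorname{tr}(X'Z)$. The coordinate vectors are $e_k$, and $X_J$ consists of the rows of $X$ indexed by $J$. The $m\times m$ matrix $S_a$ has ones on its $a$th subdiagonal and zeros elsewhere.

Fix $j\ge1$, and call a matrix position $(t,t-k)$ *remote* if $k>j$. For $t>j$ and $0\le a\le j$, let $\tilde y_{t,a}$ be the population residual of $y_{t-a}$ on $y_1,\ldots,y_{t-j-1}$. Let $\Omega_t=\{\omega_{ab}(t)\}$ be the covariance matrix of these $j+1$ residuals. Taking residuals in (1) gives

$$
\tilde y_{t,a}=\sum_{k=1}^{j-a}\phi_{t-a,t-a-k}\,\tilde y_{t,a+k}+\varepsilon_{t-a}. \tag{4}
$$

Thus $\phi_{t,t-1},\ldots,\phi_{t,t-j}$ and $\sigma_t^2$ are obtained from $\Omega_t$ by regressing coordinate $0$ on the others.

Define $B_a$ by $(B_aY)_t=\tilde y_{t,a}$ for $t>j$, its first $j$ rows being those of $S_a$. Then $B_a-S_a$ is supported on the remote positions, whereas $B_a\Sigma$ vanishes there. Hence, if $\Delta_1$ and $\Delta_2$ are supported on the remote positions and $W$ is diagonal,

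$$
\operatorname{tr}\{W(B_a+\Delta_1)\Sigma(B_b+\Delta_2)'\}
=\operatorname{tr}(WB_a\Sigma B_b')+\operatorname{tr}(W\Delta_1\Sigma\Delta_2'). \tag{5}
$$

Errors in the two matrices therefore enter only through their product.

## 3. NONPARAMETRIC ESTIMATORS OF THE SUBDIAGONALS

### 3·1. *Smoothing the remote positions*

The least-squares projection on polynomials of degree at most $p$, evaluated at $h$ consecutive integers, has entries bounded by $C_p/h$. This holds because the normalised Gram matrix of the monomials in $l/h$ $(l=1,\ldots,h)$ has a nonsingular limit.

A *block of level $s$* is a nonempty set of the form $\{t:(q-1)2^{-s}<t/m\le q2^{-s}\}$. Its size lies between $\ell_s/2$ and $2\ell_s$, where $\ell_s=\max(1,m2^{-s})$. Let $\mathscr S_s$ be the space of matrices supported on the remote positions whose subdiagonals, as functions of the row index, are polynomials of degree at most $p$ on each block. These spaces increase with $s$. Let $P_s$ be the orthogonal projection on $\mathscr S_s$.

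Choose an orthonormal basis $\{\Phi_i\}$ of $\mathscr S_s$, each member supported on one subdiagonal within one block. Then $\sum_i\Phi_i\Phi_i'$ is diagonal, with $t$th entry at most $\sum_{k<t}C_p/\min(\ell_s/2,t-k)$. This is $O(2^s+\log m)$. Consequently, for a constant $c_0$ depending only on $p$,

$$
\Big\|\sum_i\Phi_i\Phi_i'\Big\|\le c_02^s\qquad(s\ge s_0),\qquad s_0=\lceil(\log_2m)/(2\beta)\rceil. \tag{6}
$$

### 3·2. *A two-step procedure*

The procedure uses constants $\Lambda$, $\gamma$ and $N$, specified in § 4·1. Form three disjoint groups of $\lfloor n/3\rfloor$ subjects. Let $s_1$ be the largest integer $s\ge s_0$ with $N2^{s+1}\le\lfloor n/3\rfloor$. If there is none, set $\bar\Omega_t=I$. Otherwise proceed as follows.

*Step* 1. For each $a=0,\ldots,j$, start from $A=S_a$. In stage $s=s_0,\ldots,s_1$, take $N2^s$ unused subjects from the first group and, for each such subject $Y$, update

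$$
A\leftarrow A-\gamma2^{-s}P_s(AYY').
$$

Call the result $\hat B_a^{(1)}$. Obtain $\hat B_a^{(2)}$ in the same way from the second group.

*Step* 2. Let $H\subset\{j+1,\ldots,m\}$ be an interval containing $t$, of size $h=\lceil(m-j)(nm)^{-1/(2\beta+1)}\rceil$. Let $W=\operatorname{diag}(w_l)$ hold the weights that give the value at $t$ of the least-squares polynomial of degree at most $p$ on $H$, with $w_l=0$ outside $H$. With $\hat\Sigma$ the average of $YY'$ over the third group, compute

$$
\hat\omega_{ab}=\operatorname{tr}\big(W\hat B_a^{(1)}\hat\Sigma\hat B_b^{(2)\prime}\big).
$$

Let $\bar\Omega_t$ be the Frobenius projection of $(\hat\omega_{ab})$ on the symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$.

The estimators $\bar\phi_{t,t-j}$ and $\bar\sigma_t^2$ are the last coefficient and the residual variance in the regression of coordinate $0$ on the others under $\bar\Omega_t$. The computation takes $O(nm^2)$ operations.

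## 4. ASYMPTOTIC RESULTS

### 4·1. *Conditions*

For $\beta$ times continuously differentiable $f$, let $\|f\|_\beta=\max_{0\le i\le\beta}\sup_{[0,1]}|f^{(i)}|$. Fix $L>1$, $\Lambda>1$ and $\kappa>0$.

*Condition* 1. Model (2) holds with $\|\sigma\|_\beta\le L$ and $\|f_k\|_\beta\le L$ for every $k$.

*Condition* 2. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

*Condition* 3. The subjects are independent copies of $Y$, and $\operatorname{var}(Y'MY)\le\kappa\|M\|_F^2$ for every matrix $M$.

Given Condition 2, the variance bound holds for normal data with $\kappa=2\Lambda^2$. It also holds, for some $\kappa$, if the innovations are independent with bounded fourth moments. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\beta,j,L,\Lambda,\kappa$. We take

$$
\gamma=\Lambda^{-1}\min\{1,(4\kappa c_0)^{-1}\},\qquad N=\lceil4\Lambda(\beta+1)/\gamma\rceil .
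$$

Solving (4) gives $\tilde y_{t,a}=\sum_{b=a}^j\psi_{ab}(t/m)\varepsilon_{t-b}$, where $\psi_{ab}(u)$ is a fixed polynomial in the values $f_k(u-i/m)$ with $i,k\le j$. In particular,

$$
(B_a)_{t,t-k}=-\sum_{b=a}^j\psi_{ab}(t/m)f_{k-b}\{(t-b)/m\}\qquad(j<k<t).
$$

Thus the remote subdiagonals of $B_a$, and likewise the $\omega_{ab}(t)$, are functions of $t/m$ with $\beta$ derivatives bounded by $C$ on $[j/m,1]$. Since $\|T\|\le\Lambda$ by (1), we also have $\|B_a\|\le C$. Finally, $\Omega_t$ is a Schur complement in a principal submatrix of $\Sigma$, so its eigenvalues lie in $[1/\Lambda,\Lambda]$.

### 4·2. *The error in Step 1*

Fix $a$ and write $B=B_a$. In stage $s$, put $\gamma_s=\gamma2^{-s}$, $x=\gamma_s/\Lambda$ and

$$
\mathscr G(Z)=P_s(Z\Sigma),\qquad \mathscr N(Z)=P_s\{Z(YY'-\Sigma)\},
$$

where $Y$ is the current subject. Both maps act separately on the rows of each block, and $\mathscr G(B)=0$. On $\mathscr S_s$ the map $\mathscr G$ is self-adjoint with spectrum in $[1/\Lambda,\Lambda]$, so $I-\gamma_s\mathscr G$ has norm at most $1-x$ there. The map $\mathscr N$ has mean zero and is independent of earlier updates. For fixed $Z$ and $X\in\mathscr S_s$, Condition 3 and (6) give

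$$
E\langle X,\mathscr N(Z)\rangle^2\le\kappa\|X'Z\|_F^2,\qquad
E\|\mathscr N(Z)\|_F^2\le\kappa c_02^s\|Z\|_F^2. \tag{7}
$$

Our choices of $\gamma$ and $N$ ensure that

$$
\gamma_s^2\kappa c_02^s\le x/4,\qquad(1-x/2)^{N2^s}\le2^{-2\beta-2}. \tag{8}
$$

Write the iterate as $A=B+U+R$, where initially $U=0$ and $R=S_a-B$, and

$$
U\leftarrow U-\gamma_s\mathscr G(U)-\gamma_s\mathscr N(B+U),\qquad
R\leftarrow R-\gamma_s\mathscr G(R)-\gamma_s\mathscr N(R).
$$

The matrix $U$ stays in $\mathscr S_s$. Let $v=\sup\{E\langle X,U\rangle^2:\|X\|_F\le1\}$. Expanding $U$ in the basis shows that $E\|z'U\|^2\le v\sum_i\|z'\Phi_i\|^2$ for every vector $z$. Hence $\|E(UU')\|\le c_02^sv$. By (7) and (8), one update replaces $v$ by at most

$$
(1-x)v+2\kappa\gamma_s^2(\|B\|^2+c_02^sv)\le(1-x/2)v+Cx2^{-s}.
$$

The values at the ends of successive stages therefore satisfy $v_s\le v_{s-1}/4+C2^{-s}$, and induction gives $v_s\le C2^{-s}$.

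Next restrict $R$ to a block $J$ of level $s$, and write $R=Z+Q$ with $Z=P_sR$. All increments so far lie in $\mathscr S_s$, so $Q=(I-P_s)(S_a-B)$ is nonrandom. Taylor's theorem, applied to each of at most $m$ subdiagonals, gives

$$
\|Q\|_F^2\le Cq_s,\qquad q_s=m\ell_s2^{-2\beta s}.
$$

The conditional mean of the updated $Z$ has Frobenius norm at most $(1-x)\|Z\|_F+x\Lambda^2\|Q\|_F$. By convexity, (7) and (8), one update replaces $E\|Z\|_F^2$ by at most

$$
(1-x)E\|Z\|_F^2+x\Lambda^4\|Q\|_F^2+\tfrac14x\big(E\|Z\|_F^2+\|Q\|_F^2\big). \tag{9}
$$

Let $r_s$ be the maximum of $E\|R_J\|_F^2$ over blocks of level $s$ at the end of stage $s$. Blocks are nested, so (8) and (9) give $r_s\le2^{-2\beta-2}r_{s-1}+Cq_s$. Moreover $q_{s-1}\le2^{2\beta+1}q_s$, and at the start $\|R_J\|_F^2\le C\ell_{s_0}\le Cq_{s_0}$. Induction gives $r_s\le Cq_s$.

Suppose that $s_1$ exists and $n\le m^{2\beta}$. Then $2^{s_1}\asymp n$, $\delta\le1$ and $h\asymp m(nm)^{-1/(2\beta+1)}\ge m/n$. Thus $\ell_{s_1}\le Ch$, and $H$ meets at most $Ch/\ell_{s_1}$ blocks. The final iterate therefore satisfies, for every $X$,

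$$
E\langle X,U\rangle^2\le Cn^{-1}\|X\|_F^2,\qquad\|E(UU')\|\le C,\qquad E\|R_H\|_F^2\le Ch\delta. \tag{10}
$$

These bounds do not make the rows of $\hat B_a$ consistent, but they suffice for Step 2.

### 4·3. *The mean squared error*

Write $\hat B_a^{(1)}=B_a+\Delta_1$ and $\hat B_b^{(2)}=B_b+\Delta_2$, with $\Delta_i=U_i+R_i$ as above. The two pairs $(U_i,R_i)$ and $\hat\Sigma$ are independent. Since $|w_l|\le C/h$, (10) gives $E\|WZ\|_F^2\le C/h$ whenever $Z$ is one of $B_a,B_b,U_i,R_i$.

The weights reproduce polynomials, so the first term on the right of (5) is $\omega_{ab}(t)+O\{(h/m)^\beta\}$. The second term equals

$$
\langle U_1,W\Delta_2\Sigma\rangle+\langle U_2,WR_1\Sigma\rangle+\operatorname{tr}(WR_1\Sigma R_2').
$$

By (10) and independence, these three terms have second moments at most $C/(nh)$, $C/(nh)$ and $C\delta^2$.

By Condition 3, replacing $\Sigma$ by $\hat\Sigma$ adds a centred error with second moment at most $Cn^{-1}E\|\hat B_b^{(2)\prime}W\hat B_a^{(1)}\|_F^2$. Split this matrix as

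$$
\hat B_b^{(2)\prime}W(B_a+U_1)+(B_b+U_2)'WR_1+R_2'WR_1.
$$

For independent $X$ and $Z$ we have $E\|X'Z\|_F^2\le E\|X\|_F^2\,\|E(ZZ')\|$. The three expected squared norms are therefore at most $C/h$, $C/h$ and $C\delta^2$. Altogether,

$$
E\{\hat\omega_{ab}-\omega_{ab}(t)\}^2\le C\{(h/m)^{2\beta}+(nh)^{-1}+\delta^2\}\le C(\rho+\delta^2).
$$

The projection in Step 2 cannot increase the Frobenius error, and regression coefficients and residual variances are Lipschitz functions on its range. If $s_1$ does not exist, then $\delta\ge c$ and the errors are bounded. This proves the following result.

**THEOREM 1.** *Under Conditions* 1–3, *for all $1\le n\le m^{2\beta}$ and $j<t\le m$,*

$$
E(\bar\phi_{t,t-j}-\phi_{t,t-j})^2+E(\bar\sigma_t^2-\sigma_t^2)^2
\le C\big\{(nm)^{-2\beta/(2\beta+1)}+\min(1,mn^{-2\beta})^2\big\}.
$$

*In particular, the bound is $O(\rho)$ whenever $m^\alpha=O(n)$.*

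### 4·4. *Consistency with slightly fewer subjects*

Consistency extends a little beyond the range $\delta\to0$. As in Kong & Valiant (2018), we estimate without bias a polynomial in $\Sigma$ of fixed degree.

Suppose that $t\ge m/2$ and $\liminf\log n/\log m\ge1/(2\beta)$. After discarding subjects, we may assume $n=m^{1/(2\beta)+o(1)}$. Choose $s$ with $2^s\asymp m^{1/(2\beta)}\log m$, and keep only the rows in the block containing $t$, whose size we now call $h$. Then $h/m\to0$ and $q_s/h\to0$.

Fix $k$, and form $2k+1$ equal groups with second-moment matrices $\hat\Sigma_0,\ldots,\hat\Sigma_{2k}$. Define

$$
A_0=S_a,\qquad A_i=A_{i-1}-\Lambda^{-1}P_s(A_{i-1}\hat\Sigma_i)\quad(i=1,\ldots,k).
$$

Obtain $\tilde A_k$ similarly from $S_b$ and the last $k$ groups, and put $\hat\omega_{ab}=h^{-1}\operatorname{tr}(A_k\hat\Sigma_0\tilde A_k')$.

The means $E(A_i)$ obey the noiseless recursion, so (9) applies with $x=\Lambda^{-2}$ and without its last term. By (5), the absolute bias of $\hat\omega_{ab}$ is at most $C(1-\Lambda^{-2})^k+o(1)$, where $C$ does not depend on $k$.

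By (7), each step multiplies $E\|A_i\|_F^2$ by $O(1+2^s/n)$, so $E\|A_i\|_F^2\le hm^{o(1)}$. Also

$$
A_k-E(A_k)=-\Lambda^{-1}\sum_{i=1}^k(I-\mathscr G/\Lambda)^{k-i}P_s\{A_{i-1}(\hat\Sigma_i-\Sigma)\},
$$

whence $\operatorname{var}\langle X,A_k\rangle\le\|X\|_F^2\,hm^{o(1)}/n$. Centring the three independent factors of $\hat\omega_{ab}$ in turn gives $\operatorname{var}(\hat\omega_{ab})\le m^{o(1)}/n\to0$. We finish as in Step 2. Since $k$ is arbitrary, we obtain the following.

**PROPOSITION 1.** *If $t\ge m/2$ and $\liminf\log n/\log m\ge1/(2\beta)$, the minimax mean squared error for $\phi_{t,t-j}$ under Conditions* 1–3 *tends to zero.*

## 5. THE NUMBER OF SUBJECTS REQUIRED

### 5·1. *Preamble*

From now on the data are normal, $t\ge m/2$, $n\le m^{2\beta}$ and $m$ is large. Let $\mathscr F$ be the class of matrices satisfying Conditions 1 and 2, and let

$$
\mathscr R=\inf_{\hat\phi}\sup_{\Sigma\in\mathscr F}E(\hat\phi-\phi_{t,t-j})^2.
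$$

Define $\mathscr R^*$ in the same way, but without the upper bound on the eigenvalues.

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Ch. 2). Suppose that two priors give data distributions within total variation distance $1/2$. Suppose also that, with probability at least $0.9$ under prior $i$, the matrix belongs to the class and $|\phi_{t,t-j}-a_i|\le|a_1-a_0|/4$. Then the minimax risk is at least $c(a_1-a_0)^2$, because the test that selects the $a_i$ nearer to $\hat\phi$ errs with probability at least $1/4$ under one of the priors.

Three standard inequalities will be needed.

(a) A $\lambda$-Lipschitz function of a standard normal vector has variance at most $\lambda^2$, and deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2\lambda^2)\}$ (Boucheron et al., 2013, Chs 3 and 5).

(b) An $a\times b$ standard normal matrix has norm above $a^{1/2}+b^{1/2}+x$ with probability at most $\exp(-x^2/2)$ (Davidson & Szarek, 2001).

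(c) If $m\times m$ matrices $M_i$ satisfy $\|\sum M_iM_i'\|\le v$ and $\|\sum M_i'M_i\|\le v$, then with independent random signs $\operatorname{pr}(\|\sum\pm M_i\|>x)\le2m\exp\{-x^2/(2v)\}$ (Tropp, 2012).

Fix a smooth $\chi\ge0$ supported on $[-1,1]$ with $\sum_{q\in\mathbb Z}\chi^2(x-q)=1$, so that $\chi(0)=1$. Given $r_0\to0$ and a small constant $c_1$, put

$$
r=c_1r_0,\quad b_0=r_0^{1/\beta},\quad v_l=r\chi^2\{(l-t+j)/(mb_0)\},\quad V=\operatorname{diag}(v_l),\quad T_1=I-S_jV.
$$

In each use below, $b_0\ge1/m$. As a function of $l/m$, $v_l$ has $\|\cdot\|_\beta$ norm at most $Cc_1$.

First take $r_0=\rho^{1/2}$. The pairs $(T,D)=(I,I)$ and $(T_1,I)$ define members of $\mathscr F$ with $\phi_{t,t-j}=0$ and $r$. Their Kullback–Leibler divergence is at most $\frac12n\sum v_l^2\le Cc_1^2$. Pinsker's inequality gives

$$
\mathscr R\ge c\rho. \tag{11}
$$

### 5·2. *Concealing a coefficient with remote lags*

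Call an index *early* if it is at most $t-m/10$, and *late* otherwise. Let $G$ be a centred Gaussian random matrix with rows $G_l$, supported on early columns, such that $E(GG')=V$. Consider the prior

$$
T=T_1-(I-S_j)G,\qquad D=I-V-S_jVS_j'+S_jV^2S_j'. \tag{12}
$$

Then $\phi_{t,t-j}=r$, the matrix $D$ is diagonal, and

$$
D+(I-S_j)V(I-S_j)'=T_1T_1'. \tag{13}
$$

Let $Y_i$ be the $i$th subject and $x_i$ its early part. The $x_i$ are standard normal both under this prior and under $\Sigma=I$. Given them, the variables $G_lx_i$ are jointly normal with covariances $x_i'H_{ll'}x_{i'}$, where $H_{ll'}=E(G_l'G_{l'})$. These covariances have means $v_l1(i=i',\,l=l')$ and variances at most $2\|H_{ll'}\|_F^2$.

Now $T_1Y_i=(I-S_j)GY_i+\varepsilon_i$, where $\varepsilon_i\sim N(0,D)$. Under the mixture, the late coordinates of these vectors are conditionally centred normal, with covariance eigenvalues at least $1-2r$. By (13), their conditional covariance averages to their covariance under $\Sigma=I$. Since $x-1-\log x\le C(x-1)^2$ for $x\ge1/2$, the divergence of the mixture from the law under $\Sigma=I$ is at most

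$$
Cn^2\sum_{l,l'}\|H_{ll'}\|_F^2. \tag{14}
$$

### 5·3. *Bounded eigenvalues*

Let $n\le m^\alpha$, and take

$$
r_0=\big(n^2m^{1-1/(2\beta)}\big)^{-2\beta/(4\beta+3)},\qquad b_1=(r_0/m)^{1/(2\beta)}.
$$

At $n=m^\alpha$ we have $r_0=\rho^{1/2}=\delta$. Monotonicity in $n$ and substitution then give

$$
m^{-1}\le r_0\le m^{-1/7},\quad m^{-1}\le b_1\le b_0,\quad nb_1\le1,\quad n^2mb_0b_1r_0^2=1.
$$

Let $k$ range over the $K$ integers in $[m/8,m/4]$. With independent standard normal $\xi_{kq}$, put

$$
G_{l,l-k}=(v_l/K)^{1/2}\sum_q\xi_{kq}\,\chi\{l/(mb_1)-q\},
$$

and let all other entries be zero. This matrix meets the requirements of § 5·2. At most $Cm^2b_0b_1$ of the $H_{ll'}$ are nonzero, and each has at most $K$ nonzero entries, bounded by $r/K$. Thus (14) is at most $Cc_1^2$.

To obtain bounded derivatives, replace the $\xi_{kq}$, one at a time, by bounded symmetric variables with the same first 29 moments. The 15-point Gauss–Hermite distribution will do. Given the $x_i$ and the other coefficients, $\xi_{kq}$ shifts a normal mean by $s\xi_{kq}$ standard deviations. Here $s^2$ is at most $Cr/K$ times a chi-squared variable with at most $Cnmb_1$ degrees of freedom. Taylor expansion of the normal density in $L^1$ bounds the total variation cost of one replacement by

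$$
CE(s^{30})\le C(nb_1r)^{15}\le Cm^{-15/7}.
$$

There are $O(m^2)$ replacements, so their total cost tends to zero.

Every subdiagonal of $G$ now has $\|\cdot\|_\beta$ norm at most $C(r/m)^{1/2}b_1^{-\beta}=Cc_1^{1/2}$, so Condition 1 holds. Conditionally on the $|\xi_{kq}|$, inequality (c) applies with $v=Cr$, since both sums are diagonal with entries at most $Cr$. Hence $\|G\|\to0$ in probability, and Condition 2 holds with probability tending to one. For small $c_1$, § 5·1 yields

$$
\mathscr R\ge cr_0^2=c\rho\,(m^\alpha/n)^\zeta,\qquad\zeta=\frac{2\beta(4\beta+1)}{(2\beta+1)(4\beta+3)}. \tag{15}
$$

### 5·4. *Unbounded eigenvalues*

Let $L,\Lambda\ge10$ and $\log m\le n\le m$. Take

$$
r_0=(n^2\log m)^{-\beta/(2\beta+1)}\le1/\log m,\quad M=\lceil(\beta+2)\log_2m\rceil,\quad K=\lfloor m/(4M+4)\rfloor.
$$

For $q=1,\ldots,K$, let $z_q$ be the unit vector proportional to $\sum_{i=0}^M2^{-i}e_{q+iK}$. These vectors have disjoint early supports. In (12), use $G_l=(v_l/K)^{1/2}\sum_q\xi_{lq}z_q'$ with independent standard normal $\xi_{lq}$. Then (14) is at most $Cn^2mb_0r^2/K\le Cc_1^2$. By (b), $\|G\|^2\le Crm/K\le Cc_1$ with probability tending to one.

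Put $T_0=I-2S_K$ and transform the data by $Y\mapsto T_0^{-1}Y$. This preserves total variation and the values of $\phi_{t,t-j}$, and changes the two Cholesky factors to $T_0$ and $TT_0$. Their norms are at most $3+Cc_1^{1/2}$, so for small $c_1$ all covariance eigenvalues exceed $1/10$.

The subdiagonals of $T_0$ and $T_1T_0$ are smooth, with norms at most $2+Cc_1$. By telescoping, $z_q'T_0$ is a multiple of $e_{q+MK}'$ of norm at most $2^{-M}$. Hence the entries of $(I-S_j)GT_0$ are $O(m^{-\beta-2})$. Any sequence $a_l$ of this size is interpolated by $\sum_la_l\chi(mu-l)$, whose $\|\cdot\|_\beta$ norm is $o(1)$. Condition 1 therefore holds, and $\mathscr R^*\ge cr_0^2$. With (11), (15) and Theorem 1, this establishes the next result.

**THEOREM 2.** *For normal data, $t\ge m/2$, $1\le n\le m^{2\beta}$ and all large $m$,*

$$
\mathscr R\ge c\rho\max\{1,(m^\alpha/n)^\zeta\}.
$$

*Consequently $\mathscr R=O(\rho)$ if and only if $m^\alpha=O(n)$, and in that case $\mathscr R\asymp\rho$. If $L,\Lambda\ge10$ and $\log m\le n\le m$, then also*

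$$
\mathscr R^*\ge c(n^2\log m)^{-2\beta/(2\beta+1)}.
$$

*Hence, for such $L$ and $\Lambda$, $\mathscr R^*=O(\rho)$ requires $m/\log m=O(n)$.*

## 6. THE MINIMAX EXPONENT

### 6·1. *Two factor priors*

It remains to prove the second term in the lower bound (3). We may assume that $\epsilon\le1/5$. By (11), and because $\mathscr R$ is nonincreasing in $n$, we may also assume that $m^{(1-\epsilon)/(2\beta)}\le n\le m^\alpha$.

Two small constants will be chosen, first $\tau\le1/2$ and then $c_1$. In this section $C$ and $c$ may depend on $\epsilon$, but not on $\tau$ or $c_1$. Put

$$
\eta=\frac{\epsilon}{4\beta+4},\quad J=\lceil4/\eta\rceil,\quad d=\lceil nm^\eta\rceil,\quad R=\lceil c_1m^{1-\epsilon}\delta\rceil,\quad r=R/m.
$$

For large $m$,

$$
d=o(m),\quad R\ge c_1m^{1/5},\quad r\le2c_1,\quad d^\beta m^\eta(r/m)^{1/2}\le Cm^{-\epsilon/4}. \tag{16}
$$

Form the frequency bands $I_b=\{(b-1)d+1,\ldots,bd\}$ for $1\le b\le m/(8jd)$. Allocate factors $a=1,\ldots,R$ to bands $b(a)$ as evenly as possible. The largest number $\nu$ of factors in a band satisfies $\nu/d\le16jr+1/d\le1$.

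Write $\iota=\sqrt{-1}$, and use an asterisk for conjugate transposition. With independent standard complex normal $\xi_{qa}$, define

$$
v_a(u)=(md)^{-1/2}\sum_{q\in I_{b(a)}}\xi_{qa}\exp(2\pi\iota qu).
$$

Fix a smooth nondecreasing $w$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/4,\infty)$. Set

$$
\Sigma_{ll'}=1(l=l')+w(l/m)w(l'/m)\sum_a\theta_a\operatorname{Re}\{v_a(l/m)\overline{v_a(l'/m)}\}. \tag{17}
$$

Under prior $i\in\{0,1\}$, the $\theta_a$ are independent of each other and of $\xi$, with law $\pi_i$. This law puts mass $2^{1-J}\binom Jk$ at $k\tau/J$ for each $k\in\{0,\ldots,J\}$ of the same parity as $i$. Since $\pi_0-\pi_1$ is a $J$th finite difference, every smooth $\psi$ satisfies

$$
\Big|\int\psi\,d(\pi_0-\pi_1)\Big|=2^{1-J}(\tau/J)^J|\psi^{(J)}(\theta)|\quad\text{for some }\theta\in[0,\tau]. \tag{18}
$$

In particular, the moments of order below $J$ agree.

### 6·2. *Indistinguishability*

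Data from (17) can be generated from data with $w\equiv1$ by multiplying by $w$ and adding independent normal noise of variance $1-w^2$. We may also change the law of one $\theta_a$ at a time, treating the other factors as independent added noise. The total variation distance is therefore at most $R$ times the largest such distance for a single factor. For that problem $\Sigma=I+\theta Q$, where $Q=\operatorname{Re}(vv^*)$ and $v=\{v_a(l/m)\}_{l=1}^m$.

Discard the event $\|v\|^2>2$, which has probability at most $e^{-cd}$. Let $\tilde v$ be an independent copy of $v$, and put $z=|v^*\tilde v|^2/4$. Orthogonality of the Fourier vectors gives $v'\tilde v=0$. Under $\Sigma=I$, the product of the two likelihood ratios therefore has expectation

$$
\det(I-\theta\tilde\theta Q\tilde Q)^{-n/2}=(1-\theta\tilde\theta z)^{-n}.
$$

On the retained event $z\le1$. Expanding in powers of $z$, using the matching moments and then Taylor's remainder, we bound the squared $L^2$ distance between the two truncated mixture likelihood ratios by

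$$
E\Big\{1(z\le1)\sum_{k\ge J}\binom{n+k-1}{k}(z/4)^k\Big\}\le E\{(nz)^Je^{(n+J)z/2}\},
$$

both expectations being restricted to $\|v\|^2\le2$. Given such a $v$, the variable $z$ is exponential with mean at most $1/(2d)$. Since $n+J\le d$, the bound is at most $C(n/d)^J\le Cm^{-4}$. The total variation distance between the full mixtures is thus at most $CR(m^{-2}+e^{-cd})\to0$.

### 6·3. *Smoothness of every subdiagonal*

We condition on $\Theta=\operatorname{diag}(\theta_a)$ and index coordinates by the lag $k=0,\ldots,m-1$. Let $F_b$ have entries $m^{-1/2}\exp(-2\pi\iota qk/m)$ for $q\in I_b$. Let $\Xi_b$ have entries $d^{-1/2}\xi_{qa}$ for $q\in I_b$ and $b(a)=b$. Put $O(u)=\operatorname{diag}\{\exp(2\pi\iota qu):1\le q\le d\}$, and let $X(u)$ be the $m\times R$ matrix with column blocks $F_bO(u)\Xi_b$. With superscripts in parentheses denoting derivatives in $u$, define

$$
X_i=(2\pi d)^{-i}X^{(i)},\quad K_{ii'}=\operatorname{Re}(X_i\Theta X_{i'}^*),\quad W=\operatorname{diag}\{w(u-k/m)\},
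$$

$$
\Gamma=I+WK_{00}W,\qquad g(u)=\Gamma^{-1}e_0.
$$

At $u=l/m$, the matrix $\Gamma$ is the direct sum of $\operatorname{cov}(y_l,\ldots,y_1)$ and an identity matrix. Hence (2) holds with

$$
f_k=-g_k/g_0,\qquad\sigma=g_0^{-1/2}. \tag{19}
$$

Let $\mathscr C$ be the set of $\xi$ for which $\|\Xi_b\|\le5$ for all $b$, and $\|X_i(u)^*e_0\|^2\le4r$ for all $u$ and $0\le i\le\beta$. It is convex and invariant under $\Xi_b\mapsto O(u)\Xi_b$.

Moreover $\operatorname{pr}(\mathscr C)\to1$. The first requirement follows from (b), applied to real and imaginary parts. For fixed $u$, the vector $X_i(u)^*e_0$ has $R$ independent complex normal entries with variances at most $1/m$, so its squared norm exceeds $2r$ with probability at most $e^{-cR}$. Under the first requirement this vector is periodic and $10\pi d$-Lipschitz in $u$. A union bound over a grid of mesh $m^{-2}$ gives the second requirement.

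On $\mathscr C$ we have $\|X_i\|\le5$ and, by shifting $u$, $\|X_i^*e_k\|\le2r^{1/2}$ for all $k$ and $i\le\beta$. The eigenvalues of $\Sigma$ lie in $[1,1+25\tau]$, so Condition 2 holds for small $\tau$.

Call a *word* any product of at most $10(\beta+1)$ matrices from the list $\Gamma^{-1}$, $W^{(i)}$, $K_{ii'}$ $(0\le i,i'\le\beta)$. The transpose of a word is a word.

**LEMMA 1.** *If $\tau$ is small enough, then on $\mathscr C$ every vector $y=Me_k$, with $M$ a word, satisfies*

$$
\max_{i\le\beta}\|X_i^*y\|\le Cr^{1/2},\qquad\max_b\|F_b^*y\|\le Cm^\eta(d/m)^{1/2}. \tag{20}
$$

*Proof.* We have $\|K_{ii'}e_k\|\le Cr^{1/2}$ and $\Gamma^{-1}e_k=e_k-\Gamma^{-1}WK_{00}We_k$. By induction, $y$ is a bounded multiple of $e_k$ plus a vector of norm at most $Cr^{1/2}$. This gives the first bound.

For the second we adapt the weighted-norm argument of Stein (1957). Fix $b$, and let $\hat y_q$ $(-m/2<q\le m/2)$ be the unitary Fourier coefficients of $y$, so that $F_b^*y=(\hat y_q)_{q\in I_b}$. Put

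$$
\lambda=\tfrac12-\eta,\qquad x_q=d+\big||q|-bd\big|,\qquad\|y\|_\circ^2=\sum_q(d/x_q)^{2\lambda}|\hat y_q|^2.
$$

Each integer occurs at most four times among the $x_q$. Thus $\|e_k\|_\circ^2\le Cm^{2\eta}d/m$, and also $\|F_b^*y\|\le2\|y\|_\circ$. It suffices to bound each matrix in the list as an operator for $\|\cdot\|_\circ$.

In the Fourier basis, $K_{ii'}$ is block diagonal, its nonzero blocks being the bands and their negatives. The weights vary by at most a factor of two within a block, so its norm is at most $C\tau$.

The diagonal of $W^{(i)}$ is bounded and has bounded variation. Summation by parts bounds its $(q,q')$ Fourier entry by $C$ divided by the circular distance between $q$ and $q'$. That distance is at least $|x-x'|$, where $x=x_q$ and $x'=x_{q'}$. Conjugation by $\operatorname{diag}(x_q^{-\lambda})$ leaves the entry unchanged if $x=x'$, and otherwise changes it by at most

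$$
C\frac{|(x'/x)^\lambda-1|}{|x-x'|}\le C\max(x,x')^{\lambda-1}\min(x,x')^{-\lambda}.
$$

The symmetric kernel on the right is bounded on $\ell^2$ by Schur's test with the function $x^{-1/2}$, because

$$
x^{\lambda-1}\sum_{x'\le x}(x')^{-\lambda-1/2}+x^{-\lambda}\sum_{x'>x}(x')^{\lambda-3/2}\le(2/\eta)x^{-1/2}.
$$

Hence $W^{(i)}$ has norm at most $C$. Finally, for small $\tau$ the norm of $WK_{00}W$ is at most $1/2$, so that of $\Gamma^{-1}$ is at most $2$. ∎

For $i\le\beta$, the derivative $g_k^{(i)}(u)$ is a sum of boundedly many terms $e_k'Me_0$, with nonrandom coefficients of size at most $Cd^\beta$ and with $M$ a word of length at most $4\beta+1$. Differentiate such a term in a direction $\dot\xi$. The result is a sum of boundedly many terms $\pm\operatorname{Re}(y'\dot X_{i_1}\Theta X_{i_2}^*z)$, where the real vectors $y$ and $z$ satisfy (20). The Cauchy–Schwarz inequality over the bands bounds each by

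$$
\max_b\|F_b^*y\|\;d^{-1/2}\|\dot\xi\|\;\|X_{i_2}^*z\|\le Cm^\eta(r/m)^{1/2}\|\dot\xi\|.
$$

By (16) and convexity, $g_k^{(i)}(u)$ is a $Cm^{-\epsilon/4}$-Lipschitz function of $\xi$ on $\mathscr C$. Extend it to all $\xi$ with the same Lipschitz constant. By (a), the mean of the extension is within $Cm^{-\epsilon/4}$ of its mean given $\mathscr C$, and

$$
\operatorname{pr}\big[\mathscr C,\ |g_k^{(i)}(u)-E\{g_k^{(i)}(u)\mid\mathscr C\}|>\tau\big]\le2\exp(-c\tau^2m^{\epsilon/2}). \tag{21}
$$

The invariance of $\mathscr C$ and of the law of $\xi$ gives

$$
E\{g(u)\mid\mathscr C\}=E\big[\{I+W(u)K_{00}(0)W(u)\}^{-1}e_0\mid\mathscr C\big].
$$

Here $u$ enters only through $W$. Therefore $\|E(g_k\mid\mathscr C)-1(k=0)\|_\beta\le C\tau$.

On $\mathscr C$, the derivatives of $g_k$ up to order $\beta+1$ are bounded by $Cm^{\beta+1}$. We may thus differentiate under the expectation, and apply (21) to all $k$, all $i\le\beta$ and a grid of mesh $m^{-\beta-2}$. With probability tending to one, uniformly in $\Theta$,

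$$
\max_k\|g_k-1(k=0)\|_\beta\le C\tau.
$$

By (19), we can now fix $\tau$ so that $\operatorname{pr}(\Sigma\in\mathscr F)\to1$ under both priors.

### 6·4. *Separation of the coefficient*

Take $u=t/m$. Let $V_a$ be the $m\times2$ matrix formed by the real and imaginary parts of column $a$ of $WX$. Then $\Gamma=I+\sum_a\theta_aV_aV_a'$ and $E(V_a'V_a)=\mu I_2$, where $\mu=\operatorname{tr}(W^2)/(2m)\in[1/8,1/2]$. Put

$$
\psi(\theta)=\frac{\theta}{1+\mu\theta},\qquad z_a=\psi(\theta_a)V_aV_a'e_0,\qquad z=\sum_az_a.
$$

We show that $e_0-z$ approximates $g$. The identity $\theta-\psi(\theta)=\mu\theta\psi(\theta)$ gives

$$
\Gamma(e_0-z)=e_0-\sum_a\theta_aV_a\Delta_a,\qquad
\Delta_a=V_a'(z-z_a)+\psi(\theta_a)(V_a'V_a-\mu I_2)V_a'e_0.
$$

Applying (20) to $W\Gamma^{-1}e_j$, we find that on $\mathscr C$

$$
|g_j+e_j'z|^2\le Cr\sum_a\|\Delta_a\|^2. \tag{22}
$$

In bounding the right-hand side, expectations are conditional on $\Theta$ only. The $z_a$ are independent, with $E\|z_a\|^2\le C/m$. The matrix $\sum_a\psi(\theta_a)E(V_aV_a')$ is nonnegative definite, with norm at most $\nu/d\le1$ and $(0,0)$ entry at most $r$. Hence $\|E(z)\|^2\le r$ and $E\|z\|^2\le Cr$. Since $V_a$ is independent of $z-z_a$,

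$$
\sum_aE\|V_a'(z-z_a)\|^2=\frac1d\sum_aE\|F_{b(a)}^*W(z-z_a)\|^2
\le\frac{2\nu}{d}E\|z\|^2+\frac2d\sum_aE\|z_a\|^2\le\frac{Cr\nu}{d}.
$$

The entries of $V_a'V_a-\mu I_2$ are centred quadratic forms in $2d$ standard normal variables, with matrices of norm at most $1/d$. Their fourth moments are therefore at most $C/d^2$. Also $E\|V_a'e_0\|^4\le C/m^2$. It follows that $\sum_aE\|\Delta_a\|^2\le Cr\nu/d$.

Under prior $i$, without conditioning, $e_j'z$ is a sum of $R$ independent terms with variances at most $C/m^2$. Its mean is

$$
a_i=r\bar c\int\psi\,d\pi_i,\qquad\bar c=\frac1{Rd}\sum_a\sum_{q\in I_{b(a)}}\cos(2\pi qj/m)\ge2^{-1/2}.
$$

On $\mathscr C$, (20) gives $g_k-1(k=0)=-e_k'WK_{00}W\Gamma^{-1}e_0=O(r)$, so that $\phi_{t,t-j}=-g_j+O(r^2)$. By (22) and Markov's inequality, with probability at least $0.95$,

$$
|\phi_{t,t-j}-a_i|\le Cr\{(\nu/d)^{1/2}+R^{-1/2}+r\}\le Cr\{c_1^{1/2}+o(1)\}.
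$$

On the other hand, $|\psi^{(J)}(\theta)|=J!\,\mu^{J-1}(1+\mu\theta)^{-J-1}\ge c$, so (18) gives $|a_1-a_0|\ge c\tau^Jr$. For small enough $c_1$, all the requirements of § 5·1 are met. Hence $\mathscr R$ is at least a constant multiple of $r^2$, and so of $(m^{-\epsilon}\delta)^2$.

If $\liminf\log n/\log m<1/(2\beta)$, then for some $\epsilon>0$ we have $m^{-\epsilon}\delta\ge1$ along a subsequence, on which $\mathscr R$ stays bounded away from zero. Together with Theorem 1, Proposition 1 and (11), this proves our final result.

**THEOREM 3.** *Consider normal data under Conditions* 1 *and* 2, *with $j$ fixed, $t\ge m/2$ and $1\le n\le m^{2\beta}$. For every $\epsilon>0$ there is a $c_\epsilon>0$ such that, for all large $m$,*

$$
c_\epsilon\big\{\rho+\min(1,m^{1-\epsilon}n^{-2\beta})^2\big\}\le\mathscr R\le C\big\{\rho+\min(1,mn^{-2\beta})^2\big\},
$$

*where $\rho=(nm)^{-2\beta/(2\beta+1)}$. Moreover, as $m\to\infty$, $\mathscr R\to0$ if and only if $\liminf\log n/\log m\ge1/(2\beta)$.*

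In the local linear case $\beta=2$, with $n=\lfloor m^x\rfloor$, this gives

$$
-\frac{\log\mathscr R}{\log m}\to
\begin{cases}
0&(0\le x\le1/4),\\
8x-2&(1/4\le x\le7/18),\\
4(1+x)/5&(7/18\le x\le4).
\end{cases}
$$

The factor $m^{-\epsilon}$ cannot simply be deleted from the lower bound, since consistency is still possible at $n=\lfloor m^{1/(2\beta)}\rfloor$. The exact subpolynomial factor below the threshold $m^\alpha$ remains open. So does adaptation, since our estimators use $\beta$, $\Lambda$ and $\kappa$.

## REFERENCES

ARONOW, P. M. & LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BICKEL, P. J. & LEVINA, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

DALLAKYAN, A. & POURAHMADI, M. (2020). Fused-lasso regularized Cholesky factors of large nonstationary covariance matrices of longitudinal data. arXiv:2007.11168.

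DAVIDSON, K. R. & SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, **1**, pp. 317–66. Amsterdam: North-Holland.

DING, X. & ZHOU, Z. (2020). Estimation and inference for precision matrices of nonstationary time series. *Ann. Statist.* **48**, 2455–77.

DING, X. & ZHOU, Z. (2023). Autoregressive approximations to nonstationary time series with inference and applications. *Ann. Statist.* **51**, 1207–31.

DING, X., QIAN, C. & WANG, J. (2026). Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG. arXiv:2612.02763.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. & WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–47.

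KONG, W. & VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

LEPSKI, O., NEMIROVSKI, A. & SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

LIU, Y. & REN, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.* **48**, 2428–54.

LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

MCCLEAN, A., BALAKRISHNAN, S., KENNEDY, E. H. & WASSERMAN, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

MOULINES, E., PRIOURET, P. & ROUEFF, F. (2005). On recursive estimation for time varying autoregressive processes. *Ann. Statist.* **33**, 2610–54.

NEWEY, W. K. & ROBINS, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

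ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. & VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

ROBINSON, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56**, 931–54.

STEIN, E. M. (1957). Note on singular integrals. *Proc. Am. Math. Soc.* **8**, 250–4.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

WU, W. B. & POURAHMADI, M. (2003). Nonparametric estimation of large covariance matrices of longitudinal data. *Biometrika* **90**, 831–44.

ZHANG, T. & SIMON, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.* **50**, 2848–71.
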